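# An Exact Compatibility Condition for Admissibility-Preserving Tracking in Compact Families of Uncertain Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Admissibility-preserving control (APC) produces the plant input through a dynamic realization that stays inside an asymmetric actuator interval. Its tracking theorem for strict-feedback systems needs the model, the state and the derivatives of the reference, and its compatibility condition is only sufficient. This paper gives a necessary and sufficient condition for uncertain plants. The order is known and the data are smooth. The plant, reference and initial state range over a known compact family, which may be infinite-dimensional and need not be identifiable. The references have bounded derivatives and are feasible with a uniform margin. Asymmetric limits on any finite number of input derivatives and a time-varying error corridor are allowed. The condition involves finitely many open-loop inputs on a finite horizon. It holds exactly when causal controllers with perfect measurements and unlimited memory can safely make the error arbitrarily small. In that case, one hybrid finite-memory APC law with the same sensors tracks exactly in finite time, keeps a margin from every actuator limit, and tolerates small noise. Its worst-case settling time can be made arbitrarily close to the causal optimum. The construction uses compactness and gives no estimate of the controller's size or noise tolerance.

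## I. Introduction

An actuator with limited magnitude and speed cannot correct every tracking error. If the plant is also uncertain, the same limited input must reveal the dynamics and keep the system safe while doing so. A feasibility condition for constrained tracking should therefore account for both the available authority and the available information.

Kumar, Kumar and Sinha [1] generate the input of a strict-feedback plant through an *admissibility-preserving input realization* (APIR) and apply backstepping to the augmented system. Their main result [1, Theorem 4] gives exponential tracking on Lyapunov sublevel sets that satisfy a self-consistency inequality. The law cancels the nonlinearities, so it needs the exact model, the full state and the derivatives of the reference. Uncertain models, and limits on input derivatives beyond the rate, are left open there.

For a known plant, the largest possible region is the set of states that some admissible input can recover. Compact subsets of this set can be stabilized for linear systems [2], [3], and a state-feedback design for known nonlinear systems appears in [4]. Limits on successive input derivatives are treated for linear systems in [5].

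For uncertain plants, adaptive designs give regional results [6] or assume input-to-state stability [7]. Funnel and prescribed-performance designs widen the error bounds during saturation [8]–[10]. The closest of these is the error-feedback scheme of Trakas and Bechlioulis [9], which handles magnitude and rate limits. It admits stable internal dynamics and Lipschitz data, which we do not consider. However, it needs the control direction, has only a sufficient feasibility condition, and converges to a residual set. Dong, Guo and Berger [11] compute the gap between a sufficient feedback condition and the true input requirement in a scalar position-velocity example.

We close this kind of gap for compact families of smooth strict-feedback systems, using several established ideas:

- The local law is Levant's output-feedback sliding mode [12], [13].
- The probing signal adapts the universal inputs of Sussmann [14] and of Sontag and Wang [15].
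- Observing first and steering afterwards underlies the regulation theorem of Sontag [16] and the sampled-data designs [17], [18].
- Sets of models consistent with the data, and limit motions of a feedback, come from minimax control [19], [20].
- Finite coverings of model families appear in [21], and completeness of finite controllers up to a robustness margin in [22].

To our knowledge, the equivalence obtained from these ingredients is new. All results assume known order, smooth data, a known compact family, and uniformly feasible references (Assumption 1). The contributions are as follows.

- **An exact condition.** *Finite compatibility* is necessary even for approximate tracking by causal controllers. It is sufficient for exact finite-time tracking by APC, with arbitrarily small loss in worst-case time (Theorem 1).
- **Less information and more constraints.** The true plant, its control direction and the reference are known only to lie in the family, and the error may be the only measurement. Any finite number of input derivatives may be limited, and the corridor is never relaxed.
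- **Explicit criteria.** Theorem 2 gives a sufficient test in terms of error trajectories. For a known plant, for analytic families, and for magnitude-limited families containing a weakest model, the condition reduces exactly to open-loop recoverability (Corollaries 2 and 3).
- **Limits of such criteria.** Examples show that individual recoverability is not sufficient for general smooth families, and that Theorem 1 covers cases in which the controller must learn during the transient.

The law of [1] is smooth and given in closed form. Ours produces an input of any prescribed finite smoothness, but it switches internally, and its transient part is obtained by an existence argument.

## II. Problem Formulation

The plant is

$$
\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1},\quad 1\le i\le n,\qquad x_{n+1}=u,\qquad y=x_1, \tag{1}
$$

where $\bar x_i=(x_1,\dots,x_i)$. The functions $f_i,g_i$ and the reference $y_d$ are smooth, meaning $C^\infty$, and no $g_i$ vanishes. Vector norms are maximum norms.

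By induction, $y^{(i-1)}$ equals $g_1\cdots g_{i-1}x_i$ plus a function of $\bar x_{i-1}$. Hence $x\mapsto(y,\dots,y^{(n-1)})$ is a global diffeomorphism, inverted by back substitution. With $e=y-y_d$ and $E=(e,\dots,e^{(n-1)})$, the plant becomes

$$
e^{(n)}=A(t,E)+B(t,E)u,\qquad E(0)=E_0, \tag{2}
$$

where $A,B$ are smooth on $[0,\infty)\times\mathbb R^n$ and $B\ne0$. We use only this form, so smooth disturbances are also allowed. The input that maintains $e\equiv0$ is
$$u_d(t)=-A(t,0)/B(t,0).$$

The controller measures $o=(e,H(t,E))$, where $H$ is continuous and takes values in a fixed Euclidean space. Omitting $H$ gives error feedback, and $H=x$ gives state feedback.

A *scenario* is a tuple $p=(A,B,E_0,H)$. Scenarios converge when $E_0$ converges and $H$, $A$, $B$ and all derivatives of $A,B$ converge locally uniformly. This topology is metrizable. Back substitution shows that $(A,B,E_0)$ depends continuously on the data of (1) and on $y_d$.

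Fix $r\ge0$ and compact intervals $I_0,\dots,I_r$, each containing $0$ in its interior. The actuator starts at rest at a value $u^\circ$ in the interior of $I_0$. An input on $[0,T]$ or $[0,\infty)$ is *admissible* if its extension by $u^\circ$ to negative times belongs to $W^{r,\infty}$ and
$$u^{(k)}(t)\in I_k\quad\text{a.e.},\qquad 0\le k\le r .$$

Fix also continuous functions $\alpha,\beta:[0,\infty)\to(0,\infty]$. A scenario is *safe* under $u$ if the solution of (2) exists throughout the domain of $u$ and satisfies $-\alpha(t)<e(t)<\beta(t)$. It is *recoverable* if it is safe and $E(t)\to0$ under some admissible input on $[0,\infty)$.

We use the following consequence of Gronwall's inequality repeatedly. On a compact time interval, the safe pairs $(p,u)$ form an open set when the $I_0$-valued inputs carry the $L^1$ norm. On this set, $E$ and $o$ depend continuously on $(p,u)$ in the uniform norm.

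Choose an input regularity $m\ge r$, and put
$$N=n+m+1,\qquad Z=(e,\dots,e^{(N-1)}),\qquad |Z|_*=\max_{0\le i<N}|e^{(i)}|^{1/(N-i)} .$$

**Assumption 1.** For some $\Lambda\ge1$ we have $\alpha,\beta\ge1/\Lambda$, and the true scenario lies in a known nonempty compact set $P\subset\mathcal S$. Here $\mathcal S$ consists of the scenarios with the following properties.

(a) On $[0,\infty)\times\{|E|\le1\}$, we have $|B|\ge1/\Lambda$, and $A,B$ and their partial derivatives up to order $m+1$ are bounded by $\Lambda$.

(b) For $0\le k\le r$ and all $t\ge0$, the value $u_d^{(k)}(t)$ lies in $I_k$, at distance at least $1/\Lambda$ from its endpoints.

*Remark 1.* For a compact family of plants (1), property (a) holds for some $\Lambda$ if $y_d,\dots,y_d^{(N)}$ are uniformly bounded. For $m=r=0$, this bound and property (b) are the requirements that [1] places on the reference. By the Arzelà–Ascoli theorem, compact families can be specified through bounds on derivatives, with no finite parametrization.

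The input is generated by the APIR of [1],
$$\dot u=\mathcal G(u)u_c-\mathcal F(u),\qquad u(0)=u^\circ . \tag{3}$$
Here $\mathcal F$ is linear, and $\mathcal G$ is continuously differentiable, positive inside $I_0$ and zero at its endpoints.

**Problem 1.** Find a controller for (3), a neighborhood $W$ of $P$ in $\mathcal S$, and positive constants $\delta_*,\mu,c,T_*$ with the following properties. For every $p\in W$ and every measurable sensor noise bounded by $\delta\le\delta_*$:

1. All solutions exist for all time and are safe. The input is admissible and of class $C^m$, and each $u^{(k)}$, $k\le r$, stays at distance at least $\mu$ from the endpoints of $I_k$.
2. $Z$, $u_c$ and the controller states are bounded by $c$.
3. $|Z(t)|_*\le c\,\delta^{1/N}$ for $t\ge T_*$. In particular, $y\equiv y_d$ after time $T_*$ if there is no noise.

We compare APC with the following class. A *causal controller* acts at decision times $0=t_0<t_1<\cdots$. At $t_k$ it reads the exact record $o|_{[0,t_k]}$, chooses $t_{k+1}$, and extends the input admissibly to $[0,t_{k+1}]$. Its rule need not be continuous or computable, and its input may stay on the limits.

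We call $P$ *causally recoverable* if there is $\ell>0$ with the following property. For every $\varepsilon>0$, some causal controller brings each $p\in P$ safely to a decision time $t_k\ge\ell$, depending on $p$, at which
$$|E(t)|\le\varepsilon\quad\text{for }t\in[t_k-\ell,t_k]. \tag{4}$$
If this can be done with $t_k\le\Theta$ for all $p$ and $\varepsilon$, we say that $P$ is causally recoverable *by time* $\Theta$. Remark 2 relates this class to continuously acting feedback.

## III. The APC Framework under Uncertainty

We first construct a local tracking law and a probing signal. We then define finite compatibility, prove that it is exact, and evaluate it for several classes of families.

### A. Input Realization and Local Tracking

Let $w$ be Lipschitz, with $w(0)=u^\circ$ and values in a compact subset of the interior of $I_0$. The command
$$u_c=\frac{\dot w+\mathcal F(u)-(u-w)}{\mathcal G(u)} \tag{5}$$
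gives $\frac{d}{dt}(u-w)=-(u-w)$. Thus $u\equiv w$ and $u_c$ is bounded, so it suffices to design $w$.

Fix a smooth $\phi\ge0$ with support in $[1,2]$ and integral one. For admissible $u$ and $0<\theta<1$, define
$$(J_\theta u)(t)=\theta u^\circ+(1-\theta)\int\phi(s)\,u(t-\theta s)\,ds .$$
This signal is smooth and equals $u^\circ$ on $[0,\theta]$. Its values up to time $t+\theta$ depend only on $u|_{[0,t]}$. By convexity, it is admissible with a positive margin from all limits. As $\theta\to0$, it converges to $u$ in $L^1$ on bounded intervals. If $u$ is smooth on an interval $[t-s,t]$ with $s>0$, then every derivative of $J_\theta u$ at $t$ converges to the corresponding left derivative of $u$.

There is a constant $C_1\ge1$, common to all of $\mathcal S$, such that

$$
\max_{k\le m}|u^{(k)}-u_d^{(k)}|\le C_1|Z|,\qquad |e^{(N)}-Bu^{(m+1)}|\le C_1\qquad\text{if }|Z|\le1, \tag{6}
$$

$$
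|Z|\le C_1\Delta\qquad\text{if }\ \Delta:=\max\Big\{|E|,\ \max_{k\le m}|u^{(k)}-u_d^{(k)}|\Big\}\le1. \tag{7}
$$

To obtain (6), differentiate $u=(e^{(n)}-A)/B$. For $k\le m$, this expresses $u^{(k)}$ as a function of $(t,Z)$ that equals $u_d^{(k)}$ at $Z=0$. By Assumption 1(a), this function is uniformly Lipschitz in $Z$. One more differentiation gives the second bound. For (7), differentiate (2) $m$ times and argue in the same way.

Write $\lfloor s\rceil^a=|s|^a\operatorname{sign}s$, and let $\xi$ be the noise in the measurement of $e$. For a sign $\varsigma\in\{-1,1\}$, the *local law* is

$$
w^{(m+1)}=\varsigma\Psi(z),\qquad
\dot z_i=z_{i+1}-\lambda_i\lfloor z_0-e-\xi\rceil^{(N-1-i)/N},\quad 0\le i<N, \tag{8}
$$

with $z_N:=0$. Discontinuous terms are replaced by their Filippov regularizations, so solutions exist [23, §7].

We use the following result of Levant [12], [13]. There are gains $\lambda_i>0$ and a bounded Borel function $\Psi$, invariant under the dilations $z_i\mapsto s^{N-i}z_i$, with this property. Couple the inclusion
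$$e^{(N)}\in[-C_1,C_1]+[1/\Lambda,\Lambda]\,\Psi(z) \tag{9}$$
to the $z$-equations of (8) with $\xi=0$. Then the solutions $(Z,z)$ that start in any bounded set are uniformly bounded and vanish after a common finite time.

Fix such $\Psi$ and $\lambda_i$. Put $\zeta=(Z,z)$ and $|\zeta|_*=\max\{|Z|_*,|z|_*\}$, where $z_i$ has the weight of $e^{(i)}$.

**Lemma 1 (Admissible local tracking).** *There are $\rho_0,\delta_0\in(0,1)$ and $c_0>0$ with the following property. Let $p\in\mathcal S$ and $\varsigma=\operatorname{sign}B$. Start (8) at time $T$ with $z(T)=0$, $|Z(T)|<\rho_0$ and $|\xi|\le\delta\le\delta_0$. Then every solution continues for all time, $|Z|\le1/(2\Lambda C_1)$, and*

$$
|\zeta(t)|_*\le c_0\max\{|Z(T)|_*,\delta^{1/N}\}\quad(t\ge T),\qquad
|\zeta(t)|_*\le c_0\delta^{1/N}\quad(t\ge T+c_0|Z(T)|_*). \tag{10}
$$

*The corridor is respected, and all actuator limits hold with margin $1/(2\Lambda)$.*

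*Proof.* First consider (9) together with the $z$-equations. On bounded time intervals, solutions with vanishing noise accumulate only at noise-free solutions [23, §8]. Hence there are $T_1,R,\delta_1>0$ such that, for $|\xi|\le\delta_1$, a solution starting in $\{|\zeta|_*\le1\}$ stays in $\{|\zeta|_*\le R\}$ for time $T_1$ and ends in $\{|\zeta|_*\le1/2\}$.

The system is invariant under
$$(t,e^{(i)},z_i,\xi)\mapsto(st,\,s^{N-i}e^{(i)},\,s^{N-i}z_i,\,s^N\xi).$$
So for $s\ge(\delta/\delta_1)^{1/N}$, a solution starting in $\{|\zeta|_*\le s\}$ stays in $\{|\zeta|_*\le Rs\}$ for time $sT_1$ and ends in $\{|\zeta|_*\le s/2\}$. Apply this successively with
$$s_j=\max\{2^{-j}|Z(T)|_*,\ (\delta/\delta_1)^{1/N}\}.$$
This gives (10) with $c_0=\max\{R,R\delta_1^{-1/N},2T_1\}$. The case $\delta=0$ follows by letting $\delta\downarrow0$.

Choose $\rho_0,\delta_0$ so that (10) implies $|Z|\le1/(2\Lambda C_1)$. By (6), the actual closed loop satisfies (9) as long as $|Z|<1/(\Lambda C_1)$, so it never leaves this set. The last assertion follows from (6) and Assumption 1. ∎

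If the bounds of Assumption 1 hold only up to some finite time, the same proof gives the conclusions up to that time.

### B. Probing within the Actuator Limits

A smooth function is *flat* at a point if it vanishes there together with all its derivatives. The next lemma uses dense input jets, as in [15]. Here the signal must also be small in $C^r$, so only the derivatives above order $r$ can be varied freely.

**Lemma 2 (Admissible probe).** *Let $T\ge0$ and $\tau,\eta>0$. There is $\pi\in C^r(\mathbb R)$, supported in $[T,T+2\tau/3]$, with $\|\pi\|_{C^r}\le\eta$ and the following property. Suppose $\bar u$ is smooth on $[T,T+\tau]$, and two scenarios $p,q$ produce the same error there under $\bar u+\pi$. Then $A_p-A_q$ and $B_p-B_q$ are flat at $(T,E(T))$.*

*Proof.* List all finite rational sequences $(a_{r+1},\dots,a_l)$ so that each occurs infinitely often. Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one near zero. For the $j$th sequence, $j\ge1$, put $s_j=T+2^{-j}\tau$ and
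$$\pi_j(t)=\chi\Big(\frac{t-s_j}{h_j}\Big)\sum_{k=r+1}^{l}a_k\frac{(t-s_j)^k}{k!}.$$
For fixed $j$ we have $\|\pi_j\|_{C^r}=O(h_j)$. Choose $h_j\le2^{-j-2}\tau$ so that this norm is at most $\eta/j$. The supports are disjoint, so $\pi=\sum_j\pi_j$ has the stated regularity, support and size. It is smooth for $t>T$.

Let $Q(t,E,u)=A_p-A_q+(B_p-B_q)u$. Its $k$th total derivative along the dynamics of $p$ is a smooth function $Q_k(t,E,u,\dots,u^{(k)})$. Since $Q$ vanishes along the common trajectory, every $Q_k$ vanishes at every time $s_j$. Let $j\to\infty$ through the occurrences of one sequence, and then use density of the rationals. It follows that $Q_k$ vanishes at $(T,E(T))$ for every input jet that agrees with $\bar u$ up to order $r$.

Let $\bar e$ be the local response of $p$ to $\bar u$ from $(T,E(T))$. For $b\in\mathbb R^{n+1}$, define
$$e_b(t)=\bar e(t)+\sum_{i=0}^n b_i(t-T)^{n+r+1+i},\qquad \Gamma(t,b)=(t,e_b,\dots,e_b^{(n)}).$$
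The input that produces $e_b$ in $p$ agrees with $\bar u$ up to order $r$ at $T$. Use $(t,e,\dots,e^{(n)})$ as coordinates in place of $(t,E,u)$, which is possible because $B_p\neq0$. Call a smooth function $V$ *null* if $V(\Gamma(\cdot,b))$ is flat at $T$ for every $b$. We have shown that $Q$ is null.

Suppose $V$ is null. Differentiation with respect to $b_i$ shows that
$$\sum_{k=0}^n\frac{\partial V}{\partial e^{(k)}}(\Gamma)\,\frac{d^k}{dt^k}(t-T)^{n+r+1+i},\qquad 0\le i\le n,$$
are flat at $T$. The determinant of this linear system is a Wronskian of distinct monomials, hence a nonzero constant times a power of $t-T$. By Cramer's rule, each $\partial V/\partial e^{(k)}$ is null. Differentiating $V\circ\Gamma$ in $t$ then shows that $\partial V/\partial t$ is null.

By induction, all partial derivatives of $Q$ are null. So $Q$ is flat at $(T,E(T),\bar u(T))$. The same follows for $B_p-B_q=\partial Q/\partial u$, and then for $A_p-A_q$. ∎

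### C. Finite Compatibility and Output Tracking

Fix any $\rho\in(0,\rho_0]$. A *plan* is a finite rooted tree with the following data.

- Each node $\nu$ has a time $t_\nu\ge0$ and an admissible input $u_\nu$ on $[0,t_\nu]$. A child $\nu'$ has $t_{\nu'}\ge t_\nu$, and $u_{\nu'}$ extends $u_\nu$.
- Each node that is not a leaf has a finite nonempty set $S_\nu\subset[0,t_\nu]$ of sampling times. Each of its children has a radius $\gamma_{\nu'}>0$ and stored measurements $o_{\nu'}(s)$, $s\in S_\nu$.
- Each leaf has a sign $\varsigma_\nu$. Its time is positive, and $u_\nu$ is smooth on a closed interval of positive length ending at $t_\nu$.

Define sets $W_\nu\subset\mathcal S$ from the leaves upward. Every member of $W_\nu$ must be safe under $u_\nu$. At a leaf, we also require
$$\operatorname{sign}B_p=\varsigma_\nu,\qquad |Z_p(t_\nu)|<\rho .$$
At any other node, let $D_{\nu'}(p)=\max_{s\in S_\nu}|o_p(s)-o_{\nu'}(s)|$, where $o_p$ is the record under $u_\nu$. We then require
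$$D_{\nu'}(p)<\gamma_{\nu'}\ \text{ for some child},\qquad p\in W_{\nu'}\ \text{ for every child with }D_{\nu'}(p)\le3\gamma_{\nu'}. \tag{11}$$
By induction, every $W_\nu$ is open.

We call $P$ **finitely compatible** if $P\subset W_{\rm root}$ for some plan. This condition concerns only the responses to finitely many open-loop inputs on a finite horizon.

A plan and a smoothing parameter $\theta$ define the following *finite APC law*, which starts at the root.

*Step 1:* At node $\nu$, realize $w=J_\theta u_\nu$ through (5) until time $t_\nu$. Store the measurements at all sampling times of the plan.

*Step 2:* If $\nu$ is not a leaf, move to the first child whose stored measurements are at distance less than $2\gamma_{\nu'}$ from the actual samples on $S_\nu$. Return to Step 1.

*Step 3:* At a leaf, stop the clock and start (8) with $\varsigma=\varsigma_\nu$, $z=0$ and the current values of $w,\dots,w^{(m)}$.

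Since $J_\theta u_{\nu'}=J_\theta u_\nu$ up to time $t_\nu+\theta$, Step 2 causes no loss of smoothness.

The next two lemmas construct plans. Let $K\subset P$ be nonempty and compact, and let $u$ be admissible on a compact interval. Call $(K,u)$ *compatible* if $K\subset W_{\rm root}$ for a plan whose root input extends $u$. If all members of $K$ are safe under $u$, its *record classes* are the subsets on which the record $o$ is the same. These classes are compact.

**Lemma 3 (Finite branching).** *Let $u'$ be an admissible extension of $u$ to $[0,t']$ under which all members of $K$ are safe. If $(K',u')$ is compatible for every record class $K'$ under $u'$, then $(K,u)$ is compatible. Any common bound on the times in the plans for the classes is preserved.*

*Proof.* For $p\in K$, let $W^p$ be the root set of a plan for the class of $p$. The set $K\setminus W^p$ is compact, and none of its members has the record $o_p$. Hence there is $\gamma_p>0$ with
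$$\|o_q-o_p\|_\infty>4\gamma_p\qquad(q\in K\setminus W^p).$$
Choose $p_1,\dots,p_l$ so that every $q\in K$ satisfies $\|o_q-o_{p_j}\|_\infty<\gamma_{p_j}$ for some $j$.

The records form a compact set of continuous functions, so they are equicontinuous. A sufficiently fine finite grid $S\subset[0,t']$ therefore gives
$$\max_S|o_q-o_{p_j}|>3\gamma_{p_j}\qquad(q\in K\setminus W^{p_j},\ 1\le j\le l).$$
Create a root with data $(t',u',S)$. Attach the $l$ plans to it, with stored measurements $o_{p_j}|_S$ and radii $\gamma_{p_j}$. Every member of $K$ satisfies (11). ∎

A small error does not by itself allow a switch to the local law. The input may be chattering between its limits, and the remaining scenarios may have different signs and different $u_d$. The next lemma resolves these points.

**Lemma 4 (From approximate to exact tracking).** *Given $\ell,\tau_0>0$, there is $\varepsilon>0$ with the following property. Let $u$ be admissible on $[0,T]$, where $T\ge\ell$. Suppose every member of $K$ is safe under $u$ and satisfies $|E|\le\varepsilon$ on $[T-\ell,T]$. Then $(K,u)$ is compatible, with a plan ending by $T+\tau_0$.*

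*Proof.* Assume $\varepsilon\le1/2$. Below, $C$ denotes constants depending only on $n,m,\Lambda,\ell$ and the actuator limits. On $[T-\ell,T]$, each $q\in K$ satisfies
$$\Big|u-u_d^q-\frac{e_q^{(n)}}{B_q(t,E_q)}\Big|\le C\varepsilon .$$
Since $u$ is bounded, so is the time derivative of $1/B_q(t,E_q(t))$. Integration by parts gives
$$|R_q(s)|\le C\varepsilon,\qquad R_q(s):=\int_s^T(u-u_d^q)\,dt,\quad s\in[T-\ell,T].$$

Fix $p\in K$. The derivatives $R_p^{(r+1)}$ and $(R_q-R_p)^{(m+2)}$ are bounded by $C$. On an interval of length $\ell$, the Landau–Kolmogorov inequality reads
$$\|R^{(k)}\|_\infty\le C\big(\|R\|_\infty+\|R\|_\infty^{1-k/l}\|R^{(l)}\|_\infty^{k/l}\big),\qquad k<l .$$
With $\omega=C\varepsilon^{1/(m+2)}$, it yields
$$|(u-u_d^p)^{(k)}(T)|\le\omega\quad(k<r),\qquad |(u_d^p-u_d^q)^{(k)}(T)|\le\omega\quad(k\le m). \tag{12}$$

Let $0<\tau\le\min\{1,\tau_0\}$, and take $\pi$ from Lemma 2 with $\eta=1/(2\Lambda)$. Extend $u$ to $[T,T+\tau]$ by
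$$u'(t)=u_d^p(t)+\chi\Big(\frac{2(t-T)}{\tau}\Big)\sum_{k<r}(u-u_d^p)^{(k)}(T)\frac{(t-T)^k}{k!}+\pi(t).$$
The derivatives of order below $r$ match at $T$, and the middle term has $C^r$ norm at most $C\tau^{-r}\omega$. By Assumption 1(b), $u'$ is admissible once $C\tau^{-r}\omega\le1/(2\Lambda)$.

For small $\tau$, every $q\in K$ satisfies $|E_q|\le\varepsilon+C\tau$ on $[T,T+\tau]$. Near $T+\tau$ we have $u'=u_d^p$. By (12), its derivatives up to order $m$ differ there from those of $u_d^q$ by at most $\omega+C\tau$. Thus (7) gives
$$|Z_q(T+\tau)|\le C(\varepsilon+\omega+\tau).$$
Choose first $\tau$ and then $\varepsilon$ so that $u'$ is admissible, $\varepsilon+C\tau<1/\Lambda$, and this bound is less than $\rho$. Then all members of $K$ are safe under $u'$.

By Lemma 2, the sign of $B$ is constant on each record class under $u'$. A single leaf is therefore a plan for each class, and Lemma 3 finishes the proof. ∎

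**Theorem 1 (Exact compatibility).** *Under Assumption 1, the following are equivalent:*

*(i) $P$ is finitely compatible.*

*(ii) A finite APC law solves Problem 1.*

*(iii) $P$ is causally recoverable.*

*If $P$ is causally recoverable by time $\Theta$, then for every $\eta>0$, statement (ii) holds with $T_*\le\Theta+\eta$. Conversely, (ii) implies causal recoverability by time $T_*+\eta$ for every $\eta>0$.*

*Proof.* **(i) implies (ii).** Let $\gamma$ be the smallest radius in the plan, or $1$ if there is none. Fix $p\in P$, and call a node *good* if $p\in W_\nu$. The root is good.

By continuous dependence and the properties of $J_\theta$, there are a neighborhood $O_p$ of $p$ and $\theta_p>0$ such that the following statements hold at every good node. They hold for all $q\in O_p$, all $\theta\le\theta_p$, and all noise bounded by $\theta_p$.

- The scenario $q$ is safe under $J_\theta u_\nu$ on $[0,t_\nu]$, with a uniform bound on $E$.
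- Its noisy samples differ by less than $\gamma$ from the exact samples of $p$ under $u_\nu$.
- If $\nu$ is a leaf, then $|Z_q(t_\nu)|<\rho$ and $\operatorname{sign}B_q=\varsigma_\nu$.

Take $\theta_p$ smaller than every leaf time. After decreasing it further, these statements persist if the input on $[0,\theta]$ is replaced by any $I_0$-valued signal, since that change is small in $L^1$. Corollary 1 will use this observation. Shrink $O_p$ so that $A_q,B_q$ and their derivatives up to order $m+1$ are uniformly bounded along all these trajectories.

At a good node that is not a leaf, (11) provides a child with $D_{\nu'}(p)<\gamma_{\nu'}$. Its measured distance is below $2\gamma_{\nu'}$, so Step 2 selects some child. Any selected child has $D_{\nu'}(p)<3\gamma_{\nu'}$, and so is good. The run therefore ends at a good leaf.

Until then, $w=J_\theta u_\nu$ for that leaf. Hence $w$ is smooth and has a positive margin, and $Z$ and $u_c$ are bounded. Afterwards Lemma 1 applies.

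Cover $P$ by finitely many sets $O_p$, and let $W$ be their union. Take $\theta$ and $\delta_*\le\delta_0$ below all the corresponding $\theta_p$. This solves Problem 1 with
$$T_*=\max_\nu t_\nu+c_0\rho^{1/N}. \tag{13}$$

**(ii) implies (iii).** Execute Steps 1 and 2 with exact samples, using the node times as decision times. In Step 3, feed the local law with $e(t-h)$, where $h$ is smaller than every leaf time. Its input can then be computed in advance on successive intervals of length $h$. This defines a causal controller.

The delay acts as the noise $e(t-h)-e(t)$. As long as this noise has not exceeded $\delta_*$, Problem 1 gives $|\dot e|\le c$, so the noise is at most $ch$. If $ch<\delta_*$, it therefore never reaches $\delta_*$. Hence $|Z|_*\le c(ch)^{1/N}$ after time $T_*$. Taking $\ell=\eta/2$ and $h$ small proves causal recoverability by time $T_*+\eta$.

**(iii) implies (i).** Take $\varepsilon$ from Lemma 4, and take a causal controller that achieves (4) with this $\varepsilon$. Suppose that $P$ is not finitely compatible.

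We construct nested nonempty compact sets $K_k$, decision times $t_k$, and inputs $u_k$ on $[0,t_k]$ with two properties:

- Under the causal controller, all members of $K_k$ receive $u_k$, are safe, and have the same record up to $t_k$.
- The pair $(K_k,u_k)$ is not compatible.

Lemma 3 with $t'=0$ provides $K_0$. Suppose that $K_0,\dots,K_k$ have been constructed.

No member of $K_k$ satisfies (4) at a time $t_j\ge\ell$ with $j\le k$. Otherwise all members of $K_j$, which share its error, would do so too. Lemma 4 would then make $(K_j,u_j)$ compatible.

Each member of $K_k$ must therefore reach (4) at a later decision time, and in particular remains safe until the next one. Since their records coincide, the controller chooses the same $t_{k+1}$ and $u_{k+1}$ for all of them. By Lemma 3, some record class $K_{k+1}\subset K_k$ is such that $(K_{k+1},u_{k+1})$ is not compatible. This completes the construction.

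By compactness, some scenario belongs to every $K_k$. It never satisfies (4), which is a contradiction.

Finally, suppose that (4) is always reached by time $\Theta$. Choose $\rho$ with $c_0\rho^{1/N}\le\eta/2$, and use Lemma 4 with $\tau_0=\eta/2$. Repeat the last argument, allowing only plans that end by $\Theta+\eta/2$. Then (13) gives $T_*\le\Theta+\eta$. ∎

Theorem 4 of [1] also bounds the transient in terms of the initial error. A bound of this kind is available when the control direction is known.

**Corollary 1 (Stability estimate).** *Suppose that the conditions of Theorem 1 hold and that $\operatorname{sign}B$ is constant on $P$. After a short initial test is added, the law still solves Problem 1. For a suitable $c$, its noise-free solutions satisfy*
$$|Z(t)|_*\le c|Z(0)|_*\quad(t\ge0),\qquad Z(t)=0\quad(t\ge c|Z(0)|_*).$$
*Consequently, $|Z(t)|_*\le c\exp(\lambda(T_*-t))\,|Z(0)|_*$ for every $\lambda>0$.*

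*Proof.* Keep $\theta$ and $W$ from the proof of Theorem 1, with the sign constant on $W$. Take $h<\theta/2$ and reduce $\delta_*$ below $h^N$. Run (8) on $[0,h]$, starting from the resting actuator and $z=0$. With $C$ independent of $h$ and of the scenario,
$$|(w-u^\circ)^{(k)}|\le Ch^{m+1-k}\quad(k\le m+1),\qquad |e^{(N)}|\le C .$$
Test whether the measured errors at the times $ih/N$, $0\le i<N$, all have magnitude at most $h^N$.

If they do, the Taylor polynomial of $e$ of degree $N-1$ is $O(h^N)$ at these $N$ points. Interpolation gives $|e^{(i)}(0)|\le Ch^{N-i}$. For small $h$ we get $|Z(0)|<\rho$. Keep (8) running, so that Lemma 1 applies from time zero.

If the test fails, continue $w-u^\circ$ on $[h,2h]$ by its Taylor polynomial of degree $m$ at $h$, multiplied by $\chi((t-h)/h)$. The bounds on $w-u^\circ$ persist, so the limits hold with a margin for small $h$. From time $2h$ on, follow the plan. Only the input on $[0,\theta]$ has changed, which the proof of Theorem 1 allows.

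Without noise, (10) shows that the test passes whenever $|Z(0)|_*$ is small enough. If it passes, (10) is the required estimate. If it fails, $|Z(0)|_*$ has a positive lower bound, and the estimate follows from items 2 and 3 of Problem 1 after enlarging $c$. ∎

*Remark 2 (Continuously acting feedback).* Let $\mathcal K$ be a nonanticipating map from continuous signals $(E,H)$ to admissible inputs on $[0,\infty)$. Following the limit motions of [20], call an admissible $u$ a *motion* of $p$ if the following holds on each compact interval where its response exists: $u$ is a weak limit of inputs $\mathcal K(s_j)$, where the signals $s_j$ converge uniformly to that response. For continuous $\mathcal K$, these are the ordinary closed-loop solutions. If all motions of all $p\in P$ are safe for all time and satisfy $E\to0$, then (iii) holds.

To see this, delay the output of $\mathcal K$ by $h$, and apply $u^\circ$ on $[0,h]$. This is a causal controller with $t_k=kh$. Fix $\varepsilon$ and $\ell=1$, and suppose that it fails for $h_j\to0$ on scenarios $p_j$. If a solution escapes, continue its input by the delayed output of $\mathcal K$ for the signal frozen at the last decision time.

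Along a subsequence, $p_j\to p$ and the inputs converge weakly on bounded intervals to an admissible $u$. Since (2) is affine in the input, the responses converge locally uniformly wherever the limit response exists. Thus $u$ is a motion of $p$. It is safe and has $|E|<\varepsilon$ on some interval of length two. The same then holds up to the end of that interval for large $j$, a contradiction.

### D. Explicit Compatibility Criteria

Call two scenarios *twins* if they have the same $E_0$ and the differences of their $A$ and $B$ are flat at $(0,E_0)$. This is a closed equivalence relation.

A set $K$ of scenarios has a *common recovery* if, for every $\varepsilon>0$, there are $T\ge3$ and a smooth $e^*:[0,T]\to\mathbb R$ such that:

- $e^*$ lies in the corridor, and $|E^*|<\varepsilon$ on $[T-2,T]$;
- each $q\in K$ produces $e^*$ under its own input $u_q^*$, which satisfies all limits strictly;
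- each $u_q^*-u^\circ$ vanishes at $t=0$ together with its first $m$ derivatives.

A single recoverable scenario has a common recovery: apply $J_\theta$, with $\theta$ small, to a recovering input.

**Theorem 2 (Common recovery).** *Under Assumption 1, suppose that every class of twins in $P$ has a common recovery. Then a finite APC law that measures only $e$ solves Problem 1.*

*Proof.* We omit $H$ and verify (iii) with $\ell=1$. Fix $\varepsilon>0$, a twin class $K$, and the corresponding $e^*$ and $T$.

The deviation $\tilde e=e-e^*$ satisfies an equation of the form (2), with coefficients
$$A_q(t,E^*+\tilde E)-(e^*)^{(n)},\qquad B_q(t,E^*+\tilde E).$$
Its zero-error input depends continuously on $q\in P$ and equals $u_q^*$ for $q\in K$. Since $K$ is compact, properties (a) and (b) of Assumption 1 hold on $[0,T]$, with some $\Lambda'$, on a neighborhood of $K$ in $P$. We may take the sign of $B$ constant there. Increase $\Lambda'$ so that $|\tilde E|\le1/\Lambda'$ implies safety and also $|E|<\varepsilon$ on $[T-2,T]$. Let $\rho_0'$ be the resulting constant of Lemma 1.

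For $q\in K$ with the actuator at rest, $\tilde Z(0)=0$. By continuity, there are a smaller open neighborhood $O_K$ and $h_K\in(0,1)$ with the following property. If $q\in O_K$, $0<h\le h_K$, and an admissible input on $[0,h]$ equals $u^\circ$ near $h$, then $q$ is safe and $|\tilde Z(h)|<\rho_0'$.

The twins of members of $P\setminus O_K$ form a compact set disjoint from $K$. After removing this set, $O_K$ is still open and is a union of twin classes. Cover $P$ by finitely many such sets, and let $h$ be the smallest of their $h_K$.

On $[0,h]$, apply $u^\circ+\pi$, with $\pi$ from Lemma 2 small enough to be admissible. The record determines the twin class of the true scenario. Select a member $O_K$ of the cover that contains this class, and run the corresponding local law on $\tilde e$ until time $T$.

Delay its measurement slightly, as in the proof of Theorem 1, to obtain a causal controller. Since $\dot{\tilde e}$ is uniformly bounded, the delay acts as a small noise. Lemma 1 then gives admissibility, safety and (4). Theorem 1 completes the proof. ∎

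**Corollary 2 (Known or analytic plants).** *Under Assumption 1, suppose that one of the following holds:*

*(a) All scenarios have the same plant and reference.*

*(b) All scenarios come from real-analytic plants (1), and their references are either identical or all real-analytic.*

*Then a finite APC law solves Problem 1 if and only if every member of $P$ is recoverable. Measuring $e$ suffices.*

*Proof.* Necessity is immediate. For sufficiency, it is enough by Theorem 2 to show that twins have the same $A$ and $B$. This is clear in case (a).

In case (b), back substitution gives $A=a(E+Y_d)-y_d^{(n)}$ and $B=b(E+Y_d)$, where $Y_d=(y_d,\dots,y_d^{(n-1)})$ and $a,b$ are analytic on $\mathbb R^n$. If the references are analytic, apply the identity theorem to $A$ and $B$. If they are identical, set $t=0$ and apply it to $a$ and $b$. ∎

*Remark 3 (Relation to [1]).* Take $r=m=0$ and a smooth reference. Every initial state covered by [1, Theorem 4] is recoverable, because that theorem supplies a recovering input. The same holds for the output-constrained result [1, Theorem 5]. Corollaries 1 and 2(a) therefore cover those sublevel sets, and every other compact set of recoverable states, using only $e$. For $m=0$ the input is Lipschitz. A $C^m$ input requires $m$ further bounded derivatives of the reference.

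**Corollary 3 (Guaranteed authority).** *Let Assumption 1 hold with $r=0$. Let $(A_0,B_0)$ be a smooth model with $B_0\ne0$ such that*
$$A_0(t,E)+B_0(t,E)I_0\subset A_p(t,E)+B_p(t,E)I_0\qquad\text{for all }(t,E)\text{ and }p\in P.$$
*If this model is recoverable from every initial error occurring in $P$, then a finite APC law that measures only $e$ solves Problem 1. The condition is also necessary if $P$ contains this model with each of those initial errors.*

*Proof.* Necessity is immediate. Fix $\varepsilon>0$, a twin class $K$, and $p\in K$. Choose a smooth input $v$, with values in the interior of $I_0$, that brings the model safely to $|E|<\varepsilon$ on an interval $[T-2,T]$ with $T\ge3$. Let $e^*$ solve
$$e^{(n)}=\chi(t/h)\,(A_p+B_pu^\circ)+\big(1-\chi(t/h)\big)(A_0+B_0v),\qquad E(0)=E_0 .$$
As $h\to0$, its state converges uniformly on $[0,T]$ to the response of the model to $v$.

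For every $q\in K$, the value $A_0+B_0v$ lies in the interior of $A_q+B_qI_0$. So does $A_p+B_pu^\circ$ near $(0,E_0)$, uniformly in $q$, because $K$ is a compact set of twins. By convexity, each $u_q^*$ lies in the interior of $I_0$ for small $h$.

Near $t=0$, the function $e^*$ is the response of $p$ to $u^\circ$. Hence each $u_q^*-u^\circ$ is flat at zero, and Theorem 2 applies. ∎

## IV. Illustrative Examples

The following examples are verified analytically. No corridor is imposed.

**The benchmark of [1] with unknown coefficients.** Let $r=0$, $I_0=[-0.5,0.75]$, $y_d=0.2+0.3\sin t$, and
$$\dot x_1=a_1x_1^2+x_2,\qquad \dot x_2=a_2x_1x_2-a_3x_1+a_4(1+x_1^2)u .$$
Assume only that $|a_1|,|a_2|\le0.1$, $|a_3|\le0.2$ and $1\le|a_4|\le2$. In particular, the control direction is unknown. We have
$$\ddot y=(2a_1+a_2)y\dot y-a_1a_2y^3-a_3y+a_4(1+y^2)u .$$
Thus $|u_d|\le0.3+0.045+0.00125+0.1<0.45$. The input that holds the output at rest at $y$ has magnitude at most
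$$0.01|y|+\frac{0.19|y|}{1+y^2}\le0.495\qquad(|y|\le40).$$

From any such rest state, a sufficiently slow admissible motion reaches $(y,\dot y)=(0.5,0)$. It can wait there until $\sin t=1$ and then follow the reference. By Corollary 2, one error-feedback law tracks exactly in finite time for all these coefficients and all rest states with $|y(0)|\le40$. The simulations in [1] use known coefficients and start from $|y(0)|\le0.6$.

**Individual recoverability is not sufficient.** For any actuator limits, we construct two recoverable smooth scenarios that are not finitely compatible, even with state measurement. Let $M$ be the length of $I_0$. Choose a smooth pulse $\psi$, supported in $[0,1]$ and positive on $(0,1)$, so small that $u^\circ-\psi$ is admissible. Put $V=\int\psi$, and consider
$$\dot x_1=x_2,\qquad \dot x_2=f^\pm(x)+u-u^\circ,\qquad x(0)=(0,V),\qquad y_d\equiv X .$$
For large $X\ge V$, there are $\tau_\pm\ge1$ such that each of the admissible inputs
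$$u^+=u^\circ-\psi(t-\tau_+),\qquad u^-=u^\circ-\tfrac12\psi(t)-\tfrac12\psi(t-\tau_-)$$
steers the plant with zero drift to $(X,0)$.

Let $d=\min\{V/6,V^2/(8M)\}$. While $x_2>0$,
$$\frac{d(x_2^2)}{dx_1}=2(f^\pm+u-u^\circ). \tag{14}$$
With zero drift, every admissible trajectory therefore reaches $x_1=d$, with speed above $3V/4$ throughout. Write the crossing speed under $u^-$ as $V-6\kappa$, where $\kappa>0$. Choose $\eta\in(0,d)$ with $2M\eta\le\kappa V$. Take smooth functions with values in $[0,1]$ as follows.

| Function | Equals one on | Vanishes outside |
|---|---|---|
| $\varphi_0$ | $x_1\le2d,\ x_2\le0$ | $x_1<3d,\ x_2<V/4$ |
| $\varphi_-$ | $x_1\ge d+\eta,\ x_2\ge V-4\kappa$ | $x_1>d,\ x_2>V-5\kappa$ |
| $\varphi_+$ | $d+\eta\le x_1\le2d,\ x_2\le V-2\kappa$ | $d<x_1<3d,\ x_2<V-\kappa$ |

Set
$$f^-=2M(\varphi_--\varphi_0),\qquad f^+=-2M\varphi_0-\Big(M+\frac{V^2}{d-\eta}\Big)\varphi_+ .$$
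The drift $f^\pm$ vanishes along the trajectory generated by $u^\pm$. Both scenarios are thus recoverable, and Assumption 1 holds with $u_d=u^\circ$.

The plants agree on $x_1\le d$. Any causal controller therefore reaches $x_1=d$ with the same speed $s$ in both.

- If $s\ge V-3\kappa$, then by (14) the minus plant enters the set where $\varphi_-=1$ in the table. This set is forward invariant, because $\dot x_2\ge M$ on it. So $\dot e\ge3V/4$ from then on.
- If $s\le V-3\kappa$, then by (14) the plus plant has speed below $V-2\kappa$ up to $x_1=d+\eta$, and cannot reach $x_1=2d$ without stopping. The set $\{x_1\le2d,\ x_2\le0\}$ is forward invariant. So $|e|\ge X-2d\ge2V/3$ for all time.

In either case, (4) fails for one of the plants when $\varepsilon<2V/3$.

**Learning during the transient.** Start the same two plants at $(-V,V)$. Add to $f^+$ a small nonzero smooth function of $x_1$, with zero integral and compact support in $(-V,0)$. The two scenarios are twins. They have no common recovery, since every crossing speed at $x_1=d$ still fails for one of them.

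Under $u=u^\circ$, however, (14) shows that both reach $(0,V)$, and their records differ before the first arrival. A causal controller can then apply the appropriate shifted input $u^\pm$. Theorem 1 provides an APC law for this family, although Theorem 2 does not apply.

**Compactness cannot be omitted.** Let $\ddot e=e+u$, $r=0$, $I_0=[-1,1]$, $e(0)=0$ and $|\dot e(0)|<1$, with only $e$ measured. The variable $\sigma=e+\dot e$ satisfies $\dot\sigma=\sigma+u$, so every scenario is recoverable. A causal controller applies the same input to all of them on $[0,t_1]$. The values $\sigma(t_1)$ then fill an interval of length $2\exp(t_1)>2$. Some scenario has $|\sigma(t_1)|>1$ and diverges.

## V. Conclusions

For compact families of smooth strict-feedback systems of known order with uniformly feasible references, finite compatibility is the exact condition for admissibility-preserving tracking. Within this class, finite memory, a $C^m$ input, strict actuator margins and small sensor noise exclude no family that causal controllers can recover. They also cost arbitrarily little in worst-case settling time. For known plants, analytic families and magnitude-limited families with a weakest model, the condition reduces to open-loop recoverability. For general smooth families it also depends on what can be learned before a decision must be made. Bounds on the size of a plan and on the tolerable noise, and the treatment of internal dynamics, remain open.

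## References

[1] S. Kumar, S. R. Kumar, and A. Sinha, "Admissibility-preserving control for strict-feedback nonlinear systems with asymmetric actuator constraints," arXiv:2608.15375, 2026.

[2] T. Hu and Z. Lin, *Control Systems with Actuator Saturation*. Birkhäuser, 2001.

[3] A. Saberi, A. A. Stoorvogel, and P. Sannuti, *Internal and External Stabilization of Linear Systems with Constraints*. Birkhäuser, 2012.

[4] T. Homer and P. Mhaskar, "Utilizing null controllable regions to stabilize input-constrained nonlinear systems," *Computers & Chemical Engineering*, vol. 108, pp. 24–30, 2018.

[5] J. Laporte, A. Chaillet, and Y. Chitour, "Global stabilization of linear systems with bounds on the feedback and its successive derivatives," arXiv:1604.03003, 2016.

[6] S. Karason and A. Annaswamy, "Adaptive control in the presence of input constraints," *IEEE Trans. Automatic Control*, vol. 39, pp. 2325–2330, 1994.

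[7] C. Wen, J. Zhou, Z. Liu, and H. Su, "Robust adaptive control of uncertain nonlinear systems in the presence of input saturation and external disturbance," *IEEE Trans. Automatic Control*, vol. 56, pp. 1672–1678, 2011.

[8] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Automatic Control*, vol. 69, pp. 5368–5382, 2024.

[9] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[10] D. Mu, C. Hua, Y. Li, J. Chen, and R. Wei, "Fully actuated manifold constraint based output feedback control for input-constrained uncertain nonlinear systems," arXiv:2605.21439, 2026.

[11] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[12] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *International Journal of Control*, vol. 76, pp. 924–941, 2003.

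[13] A. Levant, "Homogeneity approach to high-order sliding mode design," *Automatica*, vol. 41, pp. 823–830, 2005.

[14] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory*, vol. 12, pp. 371–393, 1979.

[15] E. D. Sontag and Y. Wang, "Uniformly universal inputs," in *Analysis and Design of Nonlinear Control Systems*. Springer, 2008.

[16] E. D. Sontag, "Conditions for abstract nonlinear regulation," *Information and Control*, vol. 51, pp. 105–127, 1981.

[17] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, pp. 441–454, 2003.

[18] V. Andrieu, L. Brivadis, J.-P. Gauthier, L. Sacchelli, and U. Serres, "Exponential stabilizability and observability at the target imply semiglobal exponential stabilizability by templated output feedback," arXiv:2401.07587, 2024.

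[19] D. P. Bertsekas and I. B. Rhodes, "Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems," *IEEE Trans. Automatic Control*, vol. 18, pp. 117–124, 1973.

[20] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[21] B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, and A. S. Morse, "Multiple model adaptive control. Part 1: Finite controller coverings," *International Journal of Robust and Nonlinear Control*, vol. 10, pp. 909–929, 2000.

[22] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. Hybrid Systems: Computation and Control*, 2017.

[23] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
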